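# When Is a Rank Based Test for High Dimensional White Noise Distribution-Free?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Every lagged rank correlation of a white noise is distribution-free, but the maximum over $p$ series and $K$ lags need not be, even asymptotically. We ask which rank correlations give a maximum whose null limit survives strong cross-sectional dependence, and what this costs in power. Chatterjee's correlation keeps its Gumbel limit as long as the Blum–Kiefer–Rosenblatt coefficients between the series stay below $1/2$, and this constant is sharp. Degenerate rank statistics with a growing kernel remove the threshold altogether. Among them, a test that is both asymptotically distribution-free and rate-optimal exists if and only if $K\to\infty$. One such test is obtained by flattening the first $5\sqrt{\log(Kp^2)}$ eigenvalues of the Blum–Kiefer–Rosenblatt kernel in each coordinate.

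## 1 Introduction

Checking for serial independence is a basic step in time series modelling, and the number of series now often exceeds their length. Chang, Yao and Zhou (2017) use the largest lagged cross-correlation and obtain its critical value by a bootstrap. Ranks offer the prospect of a critical value that does not depend on the data. For maxima of rank correlations between independent components, such critical values were derived by Han, Chen and Liu (2017), Drton, Han and Shi (2020) and Xia et al. (2024).

Chen, Song and Feng (2025), henceforth CSF, consider observations $\varepsilon_1,\dots,\varepsilon_n\in\mathbb R^p$ and the hypothesis
$$H_0:\ \varepsilon_1,\dots,\varepsilon_n\text{ are independent and identically distributed.}$$
Here the dependence among the $p$ components is a nuisance parameter. CSF give Gumbel limits for three families of rank statistics when this dependence is sparse, and for Chatterjee's correlation when it is absent. Their conditions exclude a common factor, which is known to destroy the usual Gumbel limit of Gaussian maxima and of Pearson correlations (Mittal and Ylvisaker, 1975; Fan and Jiang, 2019; Heiny et al., 2026). Olivares, Olma and Wilhelm (2025) allow arbitrarily dependent responses in a maximum of Chatterjee correlations, but they have a single regressor and calibrate by a bootstrap.

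We ask whether the correlation itself can be chosen so that strong cross-sectional dependence has no effect on the limit. The size should converge to the nominal level, so a conservative bound is not an answer. Our contributions are as follows.

1. For the Chatterjee test of CSF we find the exact amount of cross-sectional dependence that the Gumbel limit tolerates, and the limit at the threshold.
2. For a family of degenerate rank statistics with $m$ effective harmonics and bounded $K$, we show that the test is asymptotically distribution-free exactly when $m^2/\log(Kp^2)\to\infty$. Rate optimality requires this ratio to stay bounded.
3. We show that this conflict disappears as soon as $K\to\infty$, however slowly, and give an explicit test with both properties.

Section 2 states the results and Section 3 concludes. The proofs are in the supplement.

## 2 Rank based tests

Throughout, $n,p\to\infty$, $1\le K\le n/2$, $N=Kp^2$, and $\alpha\in(0,1)$ is fixed. The margins are continuous, and $U_{ti}$ is the probability integral transform of $\varepsilon_{ti}$.

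Let $\mathcal P(\chi)$ be the set of null laws under which each pair $(U_{1i},U_{1j})$, $i\ne j$, has a density $c_{ij}$ with
$$\iint(c_{ij}-1)^2\le\chi .$$
All pairs may be dependent at once. A Gaussian copula with correlations bounded in modulus by $\rho<1$ belongs to $\mathcal P(\rho^2/(1-\rho^2))$. We call a test $T$ **pivotal** if
$$\sup_{\mathcal P(\chi)}|P(T=1)-\alpha|\to0\qquad\text{for every }\chi<\infty .$$

If $C_{ijk}$ is the copula of $(\varepsilon_{ti},\varepsilon_{t+k,j})$, the Blum–Kiefer–Rosenblatt coefficient is
$$R_{ij}(k)=90\iint\{C_{ijk}(u,v)-uv\}^2\,du\,dv\in[0,1],\qquad R_{ij}=R_{ij}(0).$$
For given $(i,j,k)$ put $\nu=n-k$. Let $(\hat U_t,\hat V_t)$, $t\le\nu$, be the coordinatewise ranks, divided by $\nu$, of the pairs $(\varepsilon_{ti},\varepsilon_{t+k,j})$.

### 2.1 Chatterjee's rank correlation

List the $\hat V_t$ in increasing order of $\hat U_t$ as $\hat V_{[1]},\dots,\hat V_{[\nu]}$. The correlation of Chatterjee (2021) and its maximum are
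$$\xi_{ij}(k)=1-\frac{3\nu}{\nu^2-1}\sum_{t<\nu}|\hat V_{[t+1]}-\hat V_{[t]}|,\qquad \Xi_n=\max_{i,j\le p,\ k\le K}\sqrt{5\nu/2}\,|\xi_{ij}(k)|.$$
CSF refer $\Xi_n^2-2\log N+\log\log N$ to the law $F(y)=\exp(-\pi^{-1/2}e^{-y/2})$.

**Theorem 1.** *Let $\log p=o(n^{1/7})$, fix $\chi<\infty$ and $r\in(0,1)$, and put*
$$\theta_n=\Phi\left(\frac{\sqrt{2(1-r)\log N}-\sqrt{2\log p}}{\sqrt r}\right).$$
*For each $y$, uniformly over laws in $\mathcal P(\chi)$ with $\max_{i\ne j}R_{ij}\le r$,*
$$F(y)-o(1)\le P(\Xi_n^2-2\log N+\log\log N\le y)\le F(y)^{\theta_n}+o(1).$$
*The upper bound is an asymptotic equality when $R_{ij}=r$ for all $i\neq j$.*

Equicorrelated Gaussian copulas realize every $r\in(0,1)$. For bounded $K$, the smallest limiting size is therefore:

| $r<1/2$ | $r=1/2$ | $r>1/2$ |
|:-:|:-:|:-:|
| $\alpha$ | $1-\sqrt{1-\alpha}$ | $0$ |

If $\log K/\log p\to a$, the threshold moves to $(1+a)/(2+a)$.

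**Remark.** The proof shows that the standardized array behaves like a Gaussian array with covariance $1\{k=k',i=i'\}R_{jj'}$. Dependence between the regressors disappears, while dependence between the responses remains. This is a two-level random energy model, for which a critical factor $1/2$ is familiar (Bovier and Kurkova, 2004). Heiny et al. (2026) reach a boundary $1/2$ for a different Gaussian field, which exists only for $r\le1/2$.

**Example 1 (Gaussian copulas).** By (4.1) below and Mehler's formula, a Gaussian pair with correlation $\rho$ has $R\le\rho^2$. The limit $F$ thus holds for every Gaussian copula whose off-diagonal correlations lie in $[-0.7,0.7]$.

### 2.2 Degenerate statistics with a growing kernel

Let $\phi_a(u)=\sqrt2\cos(\pi au)$. Hoeffding's $D$, Blum–Kiefer–Rosenblatt's $R$ and Bergsma–Dassios–Yanagimoto's $\tau^*$ all have null eigenfunctions $\phi_a\otimes\phi_b$, with eigenvalues proportional to $a^{-2}b^{-2}$. We keep the eigenfunctions and let the weights depend on $n$:
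$$Q_{ij}(k)=\sum_{a,b\ge1}\lambda_a\lambda_b\Big\{\nu^{-1/2}\sum_{t\le\nu}\phi_a(\hat U_t)\phi_b(\hat V_t)\Big\}^2,\qquad Q_n=\max_{i,j,k}Q_{ij}(k).$$
For a single pair, growing expansions and shrinking bandwidths are standard ways to gain power (Kallenberg and Ledwina, 1999; Li and Yuan, 2019). Here they serve to decouple different pairs.

Put $m=\sum_a\lambda_a^2$. We assume:

- **(C1)** $\lambda_1=1$ and $0\le\lambda_a\le\min\{1,(c_0m/a)^2\}$ for a constant $c_0$.
- **(C2)** $m^2+\log p=o(n^{1/10})$.

Let $Q^0=\sum\lambda_a\lambda_b\zeta_{ab}^2$ with independent standard normal $\zeta_{ab}$, and put $\omega=-\log(1-\alpha)$. Define $z$ by $P(Q^0>z)=\omega/N$. The test is $T^Q_\alpha=1\{Q_n>z\}$.

**Theorem 2.** *Assume (C1)–(C2).*

*(i) If $m\ge5\sqrt{\log N}$ and $Km^2/\log N\to\infty$, then $T^Q_\alpha$ is pivotal. More precisely, there is a deterministic sequence $\beta\asymp\sqrt{\log N}/m$ such that, for each $y$ and uniformly over $\mathcal P(\chi)$,*
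$$P\{\beta(Q_n-z)\le y\}\to\exp(-\omega e^{-y}).$$

*(ii) Let $K$ be bounded and $m^2=O(\log N)$. Fix $\rho\in(0,1/2]$, and let the i.i.d. rows $U_t$ have the one-factor density*
$$\tfrac12\prod_{i\le p}\{1+\sqrt\rho\,\phi_1(u_i)\}+\tfrac12\prod_{i\le p}\{1-\sqrt\rho\,\phi_1(u_i)\}.$$
*This law belongs to $\mathcal P(\rho^2)$, and $\limsup P(T^Q_\alpha=1)<\alpha$. If $m^2=o(\log N)$, the size tends to zero.*

We turn to power. Let $H_a(A,B)$ consist of the strictly stationary processes with continuous margins and no ties whose strong mixing coefficients sum to at most $A$, and for which
$$\max_{i,j\le p,\ 1\le k\le K}R_{ij}(k)\ge B\log N/n .$$
Call a test **rate-optimal** if for each $A$ there is a $B$ such that its power tends to one uniformly over $H_a(A,B)$. This is the separation rate of Drton, Han and Shi (2020). By Cauchy–Schwarz it covers Spearman correlations of order $\sqrt{\log N/n}$, the optimal order in CSF.

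**Theorem 3.** *Assume (C1)–(C2). If $T^Q_\alpha$ is rate-optimal, then $m^2=O(\log N)$. Conversely, if $m^2=O(\log N)$ and $\lambda_a\ge a^{-2}$ for all $a$, then $T^Q_\alpha$ is rate-optimal.*

**Example 2 (Flattened Blum–Kiefer–Rosenblatt statistic).** For an integer $M$, take $\lambda_a=\min(1,M^2/a^2)$. Then $M\le m\le4M/3$ and (C1) holds. The choice $M=1$ gives the classical statistic in Cramér–von Mises form. For bounded $K$, its size tends to zero under the factor law above, however small $\rho$ is. The choice $M=\lceil5\sqrt{\log N}\rceil$ gives the test in the following corollary.

**Corollary.** *Let $\log p=o(n^{1/10})$. There are weights satisfying (C1)–(C2) for which $T^Q_\alpha$ is both pivotal and rate-optimal if and only if $K\to\infty$.*

Indeed, if $K\to\infty$, Theorems 2(i) and 3 apply to this choice of $M$. Otherwise $K$ is bounded along a subsequence. Rate optimality forces $m^2=O(\log N)$, and Theorem 2(ii) applies along that subsequence.

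When $m^2\asymp\log N$, the quadratic forms do not have normal tails at the critical value. Normal approximations to their maxima, as in Koike (2019), therefore do not give this result.

## 3 Conclusion

A max-type rank test can have a data-independent critical value and asymptotically exact size even when every pair of series is strongly dependent. Chatterjee's correlation achieves this up to a sharp threshold. A flattened Blum–Kiefer–Rosenblatt statistic achieves it with no threshold, and keeps the optimal rate when the number of lags diverges.

The impossibility for bounded $K$ concerns the family of Section 2.2. It does not cover permutation calibration, or the addition of a second test of vanishing size as in Fan, Liao and Yao (2015). We have not classified the case $K\to\infty$ with $m<5\sqrt{\log N}$, nor optimized the constant 5 or the growth conditions. The results are asymptotic, and finite-sample accuracy remains to be studied.

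---

# Supplement

## 4 Proof of Theorems

Write $\gamma=(i,j,k)$, $\gamma'=(i',j',k')$, $L=\log(nN)$ and $\bar\Phi=1-\Phi$. Constants $c,C$ may depend on fixed parameters such as $\chi$ and $c_0$. A bound holds *with high probability* if, for any fixed $A$ and a suitable constant in the bound, it fails with probability at most $e^{-AL}$. Such bounds hold simultaneously for all $\gamma$.

### 4.1 A Gaussian approximation

The next lemma combines the local perturbation form of Stein's method (Chatterjee, 2008) with the smooth maximum of Chernozhukov, Chetverikov and Kato (2013). For an array $v$ of at most $N$ elements of a separable Hilbert space, put $|v|=\max_\gamma\|v_\gamma\|$.

**Lemma 1.** *Let the arrays $S,S^t,Y_t$, $t\le n$, be bounded functions of independent rows $U_1,\dots,U_n$, and put $D_t=S-S^t$. Suppose that:*

- *(a) $S^t$ does not involve $U_t$, and $E(Y_t\mid U_s,s\ne t)=0$;*
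- *(b) $|Y_t|,|D_t|\le B/\sqrt n$, where $B\ge1$;*
- *(c) for each $\gamma$, changing one row alters $(Y_{t\gamma},D_{t\gamma})$ for at most $C$ values of $t$.*

*Let $G$ be a centred Gaussian array with covariances $\Gamma_{\gamma\gamma'}$. Put*
$$T_{\gamma\gamma'}=\sum_tY_{t\gamma}\otimes D_{t\gamma'},\quad \Delta_1=E\Big|S-\sum_tY_t\Big|,\quad \Delta_2=\max_{\gamma,\gamma'}\|ET_{\gamma\gamma'}-\Gamma_{\gamma\gamma'}\|_{\rm tr}.$$
*For $x\ge1$ and $0<\epsilon\le1$,*
$$P(|S|^2\le x)\le P(|G|^2\le x+\epsilon)+C\epsilon^{-3}\big(x^{1/2}\Delta_1+xL\Delta_2+x^{3/2}L^2B^3n^{-1/2}\big),$$
*and the same holds with $S$ and $G$ interchanged.*

**Proof.** Compose $q\mapsto(\epsilon/2L)\log\sum_\gamma e^{2Lq_\gamma/\epsilon}$ with a smooth cutoff on $[x+\epsilon/2,x+\epsilon]$. This gives a function $\varphi$ with
$$1\{\max q\le x\}\le\varphi(q)\le1\{\max q\le x+\epsilon\},$$
whose partial derivatives of order $l\le3$ have absolute sum at most $C\epsilon^{-l}L^{l-1}$. Put $f(v)=\varphi((\|v_\gamma\|^2)_\gamma)$. Since $|v|^2\le2x$ on its support, the $l$th derivative of $f$ has norm at most $M_l=C\epsilon^{-l}x^{l/2}L^{l-1}$ with respect to $|\cdot|$.

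Take $G$ independent of the rows and set $Z=\sqrt s\,S+\sqrt{1-s}\,G$. Gaussian integration by parts gives
$$2\tfrac{d}{ds}Ef(Z)=s^{-1/2}Ef'(Z)[S]-Ef''(Z)[\Gamma].$$
Replace $S$ in the bracket by $\sum_tY_t$. By (a), $Ef'(Z-\sqrt sD_t)[Y_t]=0$, so Taylor's formula yields
$$2\tfrac{d}{ds}Ef(Z)=Ef''(Z)[T-\Gamma]+O(s^{-1/2}M_1\Delta_1+M_3B^3n^{-1/2}).$$
The chain rule shows that
$$f''(v)[T]=4\sum_{\gamma,\gamma'}\partial_{\gamma\gamma'}\varphi\,\langle v_\gamma\otimes v_{\gamma'},T_{\gamma\gamma'}\rangle+2\sum_\gamma\partial_\gamma\varphi\operatorname{tr}T_{\gamma\gamma}.$$
By (b) and (c), one row changes $T_{\gamma\gamma'}$ by at most $CB^2/n$ in trace norm. The Efron–Stein and McDiarmid inequalities therefore bound both $E\max\|T_{\gamma\gamma'}-ET_{\gamma\gamma'}\|_{HS}$ and $E\max|\operatorname{tr}(T_{\gamma\gamma}-ET_{\gamma\gamma})|$ by $CB^2\sqrt{L/n}$. Hence
$$|Ef''(Z)[T-\Gamma]|\le CM_2(\Delta_2+B^2\sqrt{L/n}).$$
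Integrate over $s\in(0,1)$. ∎

We write $X_n\simeq X_n'$ on a range of $x$ if, for some $\epsilon_n\to0$ and uniformly on that range,
$$P(X_n'\le x-\epsilon_n)-o(1)\le P(X_n\le x)\le P(X_n'\le x+\epsilon_n)+o(1).$$

### 4.2 Proof of the theorem on Chatterjee's correlation

**Lemma 2.** *Let $L^7=o(n)$, and let $G$ be centred Gaussian with covariances $1\{i=i',k=k'\}R_{jj'}$. Then $\Xi_n^2\simeq|G|^2$ on $2\le x\le CL$, uniformly over $\mathcal P(\chi)$.*

**Proof.** We use the kernel behind the representation of Angus (1995):
$$h(u,v)=\sqrt{90}\int_0^1(1\{u\le x\}-x)(1\{v\le x\}-x)\,dx=\sqrt{90}\Big\{\frac13-\frac{|u-v|+u(1-u)+v(1-v)}2\Big\}.$$
Fubini's theorem gives
$$\int_0^1h(u,v)\,dv=0,\qquad Eh(U_{1j},U_{2j})h(U_{1j'},U_{2j'})=R_{jj'}.\tag{4.1}$$

For given $\gamma$, regard $s\in[\nu]$ as a point with position $U_{si}$ and mark $V_s=U_{s+k,j}$. Order the points by position, and put
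$$S_\gamma=\nu^{-1/2}\sum h(V_s,V_{s'}),$$
the sum running over the pairs in which $s'$ is the successor of $s$.

*Step 1: the hypotheses of Lemma 1.* Row $t$ enters only the position of point $t$ and the mark of point $t-k$. Let $S^t_\gamma$ be $S_\gamma$ recomputed after deleting these points, with the factor $\nu^{-1/2}$ unchanged. Indices outside $[\nu]$ are ignored. Let
$$Y_{t\gamma}=\nu^{-1/2}h(U_{tj},V_{s'}),$$
where $s'$ is the successor of $t-k$ in $[\nu]\setminus\{t\}$. Set $Y_{t\gamma}=0$ if $t\le k$ or there is no successor.

Then (a) follows from (4.1), and (b) holds with $B=C$. Condition (c) holds because $Y_{t\gamma}$ and $D_{t\gamma}$ involve only points within two steps of $t$ or $t-k$ in the order.

We have $|S_\gamma-\sum_tY_{t\gamma}|\le CX/\sqrt n$, where $X$ counts the $s$ whose successor is $s+k$. Any $l$ of these successions occur together with probability $(\nu-l)!/\nu!$. Thus $E\binom Xl\le1/l!$ and $E2^X\le e$. It follows that $\Delta_1\le CL/\sqrt n$.

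*Step 2: the covariance.* Fix $\gamma,\gamma'$ and put $\ell=C\log n/n$. For large $C$, outside an event of probability $n^{-2}$, every subinterval of $[0,1]$ of length $\ell$ contains ten of the $U_{si}$ and ten of the $U_{si'}$ with $s\le n/2$. The exceptional event contributes $O(1/n)$ to the sums below.

Call two rows $s\ne s'$ *$i$-close* if $|U_{si}-U_{s'i}|\le\ell$. Then
$$P(\text{a given pair is $i$-close and a second given pair is $i'$-close})\le C\ell^2,\tag{4.2}$$
unless the pairs coincide and $i=i'$. For different pairs, integrate first over a row that belongs to only one of them. For equal pairs and $i\ne i'$, the inequality $2c(x)c(x')\le c(x)^2+c(x')^2$ gives the bound $4\ell^2\iint c_{ii'}^2$.

For distinct $t,w\in(k,n]$, let $I_{tw}$ indicate that $w-k$ succeeds $t-k$ in $[\nu]\setminus\{t\}$. Then
$$ET_{\gamma\gamma'}=\nu^{-1/2}\sum_{t,w}E\{I_{tw}\,h(U_{tj},U_{wj})\,D_{t\gamma'}\},$$
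and each pair $(t,w)$ contributes $O(n^{-2})$. We make three changes.

- Discard the $O(n)$ pairs for which $\{t,t-k,t-k'\}$ meets $\{w,w-k,w-k'\}$. This costs $O(1/n)$.
- Replace $I_{tw}$ by the indicator $I'_{tw}$ of the same succession in $[\nu]\setminus\{t,w\}$. The two differ with probability $O(n^{-2})$, so this costs $O(1/n)$. The new indicator involves neither $U_t$ nor $U_w$.
- Subtract from $D_{t\gamma'}$ the same quantity computed after deleting the points $w$ and $w-k'$, and call the result $D_{tw}$. The subtracted term does not involve $U_w$, so by (4.1) this costs nothing.

We have $|D_{tw}|\le C/\sqrt n$. Deletions separated by undeleted points act on disjoint terms of the sum. Hence $D_{tw}=0$ unless one of $t,t-k'$ is $i'$-close to one of $w,w-k'$. Also, $I'_{tw}=1$ forces $t-k$ and $w-k$ to be $i$-close. This last pair is one of the preceding four only if $k=k'$. So if $(i,k)\ne(i',k')$, (4.2) gives $ET_{\gamma\gamma'}=O(n\ell^2)$.

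Now let $(i,k)=(i',k')$, and put $a=t-k$, $b=w-k$. On $\{I'_{tw}=1\}$, outside probability $O(\ell^2)$, neither $t$ nor $w$ is $i$-close to another of $a,b,t,w$. In that case
$$\sqrt\nu D_{tw}=h(V'_a,V'_b)-h(V'_{a^-},V'_b)-h(V'_a,V'_{b^+})+h(V'_{a^-},V'_{b^+}).$$
Here $V'$ denotes marks from series $j'$, and $a^-,b^+$ are the outer neighbours in $[\nu]\setminus\{t,w\}$. Terms with a missing neighbour are omitted.

Multiply the right side by $h(U_{tj},U_{wj})$ and integrate over $U_t,U_w$. By (4.1) the result is $R_{jj'}$. There are $\nu^2+O(n)$ pairs, and $EI'_{tw}=\nu^{-1}+O(n^{-2})$. Therefore $ET_{\gamma\gamma'}=R_{jj'}+O(n\ell^2)$.

Thus $\Delta_2\le C\log^2n/n$, and Lemma 1 gives $|S|^2\simeq|G|^2$.

*Step 3: ranks.* Define $\hat S_\gamma$ as $S_\gamma$ with $\hat V_s$ in place of $V_s$. The explicit form of $h$ gives
$$\hat S_\gamma=\sqrt{5\nu/2}\,\xi_{ij}(k)+O(n^{-1/2}).$$
Write $\hat V_s=V_s+e(V_s)$, where $e$ is the empirical distribution function of the marks minus the identity. The kernel $h$ is quadratic on each side of the diagonal, and ranking preserves order. Summing over ordered pairs of neighbours, we get
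$$\sqrt\nu(\hat S_\gamma-S_\gamma)=\sum_{s\sim s'}\partial_1h(V_s,V_{s'})\,e(V_s)+O(n\|e\|_\infty^2).$$

Cut $[0,1]$ into $J=\lceil(n/L)^{1/3}\rceil$ equal bins. The marks are i.i.d. uniform. By Bernstein's inequality on a grid of mesh $1/n$, with high probability $\|e\|_\infty\le C\sqrt{L/n}$, and $e$ oscillates by at most $C\sqrt{L/(nJ)}$ in each bin.

Let $\Theta$ be the sum of $\partial_1h(V_s,V_{s'})$ over $s\sim s'$ with $V_s$ in a given bin. The neighbours of $s'$ in $[\nu]$ and in $[\nu]\setminus\{s'+k\}$ agree except with probability $O(1/n)$. With the latter neighbours, integration over row $s'+k$ gives zero, because $\int\partial_1h(u,v)\,dv=0$. Hence $E\Theta=O(1)$. One row changes $\Theta$ by $O(1)$, so $|\Theta|\le C\sqrt{nL}$ with high probability.

Consequently, with high probability,
$$|\hat S-S|\le Cn^{-1/2}\big(JL+\sqrt{nL/J}\big)\le Cn^{-1/6}L^{2/3}=o(L^{-1/2}).$$
On the range $x\le CL$ this changes the squared threshold by $o(1)$. ∎

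#### 4.2.1 Proof of Theorem 1

Put $u^2=2\log N-\log\log N+y+o(1)$, so that $2N\bar\Phi(u)\to-\log F(y)$. The array $G$ of Lemma 2 consists of $Kp$ independent copies of $g\sim N(0,(R_{jj'}))$. Hence
$$P(|G|\le u)=(1-\pi_n)^{Kp},\qquad \pi_n=P(\max_j|g_j|>u)\le2p\bar\Phi(u).$$
This proves the lower bound.

Let $H_j=\sqrt r\,Z_0+\sqrt{1-r}\,Z_j$ with independent standard normal $Z_j$, and let $q\in\{p,2p\}$. By symmetry,
$$P(\max_{j\le q}H_j>u)=q\bar\Phi(u)\,P\big(Z_1>\max_{2\le j\le q}Z_j\ \big|\ H_1>u\big).$$
Write $Z_1=\sqrt{1-r}\,H_1+\sqrt r\,Z'$, with $Z'$ standard normal and independent of $H_1,Z_2,\dots,Z_q$. Under the conditioning,
$$H_1=\sqrt{2\log N}+o_P(1),\qquad \max_{2\le j\le q}Z_j=\sqrt{2\log p}+o_P(1).$$
The conditional probability is therefore $\theta_n+o(1)$.

The $2p$ variables $\pm g_j$ have pairwise correlations at most $r$. Slepian's inequality with $q=2p$ gives $\pi_n\ge2p\bar\Phi(u)\{\theta_n+o(1)\}$, which proves the upper bound. If all $R_{jj'}=r$ for $j\ne j'$, then $\pi_n\le2P(\max_{j\le p}H_j>u)$, and the case $q=p$ gives equality. ∎

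### 4.3 Proofs of the theorems on degenerate statistics

Let $\Psi(u)=(\sqrt{\lambda_a}\,\phi_a(u))_a\in\ell^2$, and put
$$S_\gamma=\nu^{-1/2}\sum_{t\le\nu}\Psi(U_{ti})\otimes\Psi(U_{t+k,j}),\qquad A_{ii'}=E\,\Psi(U_{1i})\otimes\Psi(U_{1i'}).$$
Under $H_0$, two summands are uncorrelated unless they use the same two rows. The covariances of $S$ are thus
$$\Gamma_{\gamma\gamma'}=1\{k=k'\}\,A_{ii'}\otimes A_{jj'}.$$
Let $G$ be the centred Gaussian array with these covariances. Each $\|G_\gamma\|^2$ has the law of $Q^0$.

The operator $\Gamma_0=\Gamma_{\gamma\gamma}=\operatorname{diag}(\lambda_a\lambda_b)$ has norm 1 and Hilbert–Schmidt norm $m$. By (C1), $\sum\lambda_a\le2c_0m$, so Gaussian concentration gives
$$\sqrt z\le2c_0m+\sqrt{2\log(N/\omega)}.\tag{4.3}$$
Also $\|A_{ii}\|_{HS}^2=m$. Under $\mathcal P(\chi)$, Bessel's inequality gives $\|A_{ii'}\|^2_{HS}\le\chi$ for $i\ne i'$.

**Lemma 3.** *Assume (C1)–(C2), and put $H=m^2+L$. Uniformly over null laws and sets $\mathcal I$ of triples,*
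$$\max_{\mathcal I}Q_{ij}(k)\simeq\max_{\mathcal I}\|G_\gamma\|^2\quad\text{on }2\le x\le CH .$$

**Proof.** Let $Y_{t\gamma}$ be the summand of $S_\gamma$ whose later row is $t$. Obtain $S^t_\gamma$ by deleting the summands that use row $t$. Lemma 1 applies with $\Delta_1=\Delta_2=0$ and $B=Cm$. Its error is $O(\epsilon^{-3}H^5n^{-1/2})$, which vanishes if $\epsilon\to0$ slowly.

It remains to pass to ranks. Put $V_t=U_{t+k,j}$ and
$$\mathbb B(u,v)=\nu^{-1/2}\sum_{t\le\nu}(1\{U_{ti}\le u\}-u)(1\{V_t\le v\}-v),$$
and define $\hat{\mathbb B}$ in the same way from $(\hat U_t,\hat V_t)$. We have
$$\phi_a(x)=\pi a\int_0^1(1\{x\le u\}-u)\sqrt2\sin(\pi au)\,du.\tag{4.4}$$
Since $a\sqrt{\lambda_a}\le c_0m$, Parseval's identity gives
$$\big|\sqrt{Q_{ij}(k)}-\|S_\gamma\|\big|\le Cm^2\|\hat{\mathbb B}-\mathbb B\|_\infty.$$

We bound the last norm as in Stute (1984). Let $\bar u=\lfloor\nu u\rfloor/\nu$, and let $u'$ be the $\lfloor\nu u\rfloor$th order statistic of the $U_{ti}$, with $u'=0$ if $\bar u=0$. Define $\bar v,v'$ likewise. Then
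$$\hat{\mathbb B}(u,v)-\mathbb B(u',v')=\sqrt\nu\,\{(\bar u-u)(\bar v-v)-(\bar u-u')(\bar v-v')\}.$$
With high probability $|u-u'|,|v-v'|\le w=C\sqrt{L/n}$ for all $u,v$, so this difference is $O(L/\sqrt n)$.

Splitting by the parity of $\lceil t/k\rceil$ writes $\mathbb B$ as two sums of independent centred terms. By Bernstein's inequality, its increments over distance $O(w)$ on a grid of mesh $1/n$ are at most $C(\sqrt{wL}+L/\sqrt n)$ with high probability. Each grid strip contains $O(L)$ points with high probability, so the bound extends off the grid. Hence, with high probability,
$$\big|\sqrt{Q_{ij}(k)}-\|S_\gamma\|\big|\le Cm^2L^{3/4}n^{-1/4}=o(H^{-1/2}).\tag{4.5}$$
This changes the squared threshold by $o(1)$. ∎

We shall use the following bound twice. Let $Z\sim N(0,\Sigma)$, let $J$ be bounded and symmetric, and let the eigenvalues $\mu_v$ of $\Sigma^{1/2}J\Sigma^{1/2}$ satisfy $|\mu_v|\le\mu$. By concavity of the logarithm,
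$$|Ee^{\mathrm i\langle Z,JZ\rangle}|=\prod_v(1+4\mu_v^2)^{-1/4}\le(1+4\mu^2)^{-\sum\mu_v^2/(4\mu^2)}.\tag{4.6}$$

**Lemma 4.** *Let $m\ge5\sqrt{\log N}$ and $\Lambda(s)=\log Ee^{sQ^0}$. Define $\beta$ by $\Lambda'(\beta)=z$, and put $\Lambda^*=\beta z-\Lambda(\beta)$. For large $n$ we have $0<\beta\le0.21$, and*
$$\beta m\asymp\sqrt{\log N},\qquad z-\operatorname{tr}\Gamma_0\asymp m\sqrt{\log N},\qquad \frac{e^{-\Lambda^*}}{\beta m}\asymp\frac1N .$$
*Moreover, $NP(Q^0>z+y/\beta)\to\omega e^{-y}$ for each $y$.*

**Proof.** Since $m\to\infty$, the standardized $Q^0$ is asymptotically normal. Hence $(z-\operatorname{tr}\Gamma_0)/m\to\infty$ and $\beta>0$. From $\Lambda''\ge2m^2$ on $[0,1/2)$ and Chernoff's bound,
$$m^2\beta^2\le\int_0^\beta s\Lambda''(s)\,ds=\Lambda^*\le\log(N/\omega).$$
Thus $\beta\le0.21$ eventually, and $\Lambda''\asymp m^2$ on $[0,\beta]$. It follows that $\Lambda^*\asymp\beta^2m^2$, that $z-\operatorname{tr}\Gamma_0\asymp\beta m^2$, and that $\beta m\to\infty$.

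Under the law tilted by $e^{\beta Q^0}$, the variable $Q^0$ is a weighted chi-square sum with bounded weights, mean $z$ and variance $\sigma^2\asymp m^2$. So $(Q^0-z)/\sigma$ is asymptotically standard normal. By (4.6), its characteristic function is bounded by
$$(1+Cs^2/m^2)^{-cm^2}\le(1+c's^2)^{-1}.$$
By Fourier inversion its density converges uniformly. Undoing the tilt gives
$$P(Q^0>z+y/\beta)\sim\frac{e^{-\Lambda^*-y}}{\beta\sigma\sqrt{2\pi}} .$$
The remaining claims follow by comparison with $P(Q^0>z)=\omega/N$. ∎

**Lemma 5.** *In the setting of Lemma 4, let $X,Y\sim N(0,\Gamma_0)$ be jointly Gaussian with cross-covariance $sB$, where $0\le s\le1$, $\|B\|\le1$ and $\delta=\|B\|_{HS}\le C\sqrt m$. Put $\mathcal J=[z-C/\beta,z+C/\beta]$. Then*
$$E\big[|\langle X,BY\rangle|\,1\{\|X\|^2,\|Y\|^2\in\mathcal J\}\big]\le C'(1+\delta^2)\,e^{C'\beta^2\delta^2}N^{-2}.$$

**Proof.** The vector $Z=(X,Y)$ has covariance $\Sigma=\Sigma_0+s\Omega$, where
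$$\Sigma_0=\begin{pmatrix}\Gamma_0&0\\0&\Gamma_0\end{pmatrix},\qquad \Omega=\begin{pmatrix}0&B\\B^*&0\end{pmatrix}.$$
Put $\eta=0.01/(1+\delta^2)$ and $J=\beta\,\mathrm{Id}\pm\eta\Omega$. Then $\|2J\Sigma\|\le0.88$. Since $|x|\le\eta^{-1}(e^{2\eta x}+e^{-2\eta x})$, the expectation is at most the sum over both signs of
$$C\eta^{-1}e^{-2\beta z}\det(\mathrm{Id}-2J\Sigma)^{-1/2}\,\tilde P(\|X\|^2,\|Y\|^2\in\mathcal J).\tag{4.7}$$
Under $\tilde P$, the vector $Z$ is centred Gaussian with covariance $\tilde\Sigma=\Sigma(\mathrm{Id}-2J\Sigma)^{-1}$.

*The determinant.* Write $J\Sigma=\beta\Sigma_0+\Delta$, where
$$\Delta=\beta s\Omega\pm\eta\Omega\Sigma_0\pm\eta s\Omega^2,\qquad\|\Delta\|_{HS}\le C(1+\beta\delta).$$
The resolvents are uniformly bounded on the segment from $\beta\Sigma_0$ to $J\Sigma$. Taylor's formula gives
$$-\tfrac12\log\det(\mathrm{Id}-2J\Sigma)=2\Lambda(\beta)+\operatorname{tr}\{(\mathrm{Id}-2\beta\Sigma_0)^{-1}\Delta\}+O(\|\Delta\|_{HS}^2).$$
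The first two terms of $\Delta$ are block off-diagonal, so the trace is $O(\eta\delta^2)=O(1)$. The determinant factor in (4.7) is therefore at most $Ce^{2\Lambda(\beta)+C\beta^2\delta^2}$.

*The probability.* The resolvent identity gives
$$\|\tilde\Sigma-\Sigma_0(\mathrm{Id}-2\beta\Sigma_0)^{-1}\|_{HS}\le C(1+\delta)=o(m).$$
So the diagonal blocks of $\tilde\Sigma$ have Hilbert–Schmidt norm at least $m-o(m)$, and the off-diagonal blocks have Hilbert–Schmidt norm $o(m)$.

Apply (4.6) to $\operatorname{diag}(x_1\mathrm{Id},x_2\mathrm{Id})$ with $x\in\mathbb R^2$. We may take $\mu=C\|x\|$, and $\sum\mu_v^2\ge m^2\|x\|^2/2$. The characteristic function of $(\|X\|^2,\|Y\|^2)$ under $\tilde P$ is thus bounded by $(1+C\|x\|^2)^{-cm^2}$. Its density is at most $C/m^2$, so the probability in (4.7) is at most $C/(\beta m)^2$.

Combine the two estimates with $e^{-\Lambda^*}/(\beta m)\asymp1/N$. ∎

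#### 4.3.1 Proof of Theorem 2(i)

We interpolate as in the comparison lemma of Berman (1964). Let $G'$ have independent $N(0,\Gamma_0)$ entries and be independent of $G$. Put $G^s=\sqrt s\,G+\sqrt{1-s}\,G'$.

Fix $y$ and $\epsilon>0$. Let $f$ decrease smoothly from 1 to 0 on $[z+y/\beta,\,z+(y+\epsilon)/\beta]$, with $|f'|\le2\beta/\epsilon$. In the interpolation formula the diagonal blocks cancel, and
$$\Big|\frac d{ds}E\prod_\gamma f(\|G^s_\gamma\|^2)\Big|\le2\sum_{\gamma\ne\gamma'}E\big|f'(\|G^s_\gamma\|^2)\,f'(\|G^s_{\gamma'}\|^2)\,\langle G^s_\gamma,\Gamma_{\gamma\gamma'}G^s_{\gamma'}\rangle\big| .$$
Only pairs with $k=k'$ contribute. Apply Lemma 5 to each of them.

- At most $N^2/K$ pairs have $i\ne i'$ and $j\ne j'$. For these $\delta\le\chi$, and their total is at most $C_\epsilon\beta^2/K\le C_\epsilon\log N/(Km^2)\to0$.
- At most $2N^2/(Kp)$ pairs have $i=i'$ or $j=j'$. For these $\delta^2\le\chi m$, so $\beta^2\delta^2\le C\sqrt{\log N}$. Their total is at most $C_\epsilon e^{C\sqrt{\log N}}/(Kp)$, which vanishes because $Kp\ge\sqrt N$.

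By Lemma 4, $P(|G'|^2\le z+y/\beta)\to\exp(-\omega e^{-y})$ for every $y$. Since $y$ and $\epsilon$ are arbitrary, the same limit holds for $G$, uniformly over $\mathcal P(\chi)$. Lemma 3 and (4.3) transfer it to $Q_n$, because $\beta\epsilon_n\to0$. ∎

#### 4.3.2 Proof of Theorem 2(ii)

It suffices to argue along subsequences, so we may take $K$ constant. By Lemma 3 we need a lower bound for $P(|G|^2\le z')$, where $z'=z-\epsilon_n$.

Write $Q^0=\zeta^2+Q'$ with $\zeta=\zeta_{11}$. The ratio $P(\zeta^2>x-\epsilon_n)/P(\zeta^2>x)$ tends to 1 uniformly in $x\in\mathbb R$. Conditioning on $Q'$ therefore gives $P(Q^0>z')\sim\omega/N$. Put
$$g_n(x)=(N/\omega)\,P(Q'>z'-x^2).$$
This function is even and nondecreasing in $|x|$, and $Eg_n(\zeta)\to1$. Hence the $g_n$ are locally uniformly bounded. By Helly's theorem we may assume $g_n\to g$ pointwise, and then $Eg(\zeta)\le1$.

We may also assume $\sqrt{2\log N/z}\to\kappa$. By (4.3), $\kappa>0$, and $\kappa\ge1$ if $m^2=o(\log N)$.

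*Step 1: $g$ is zero or unbounded.* The variable $\sqrt{Q'}$ is a 1-Lipschitz function of standard normal variables. By Gaussian isoperimetry, $P(\sqrt{Q'}>v)=\bar\Phi(s)$ implies
$$P(\sqrt{Q'}>v+d)\le\bar\Phi(s+d)\le e^{-sd}\,\bar\Phi(s)\qquad(d\ge0).$$
For $0\le x<x'$, take $v=\sqrt{z'-x'^2}$ and $d=(x'^2-x^2)/(2\sqrt z)$, so that $v+d\le\sqrt{z'-x^2}$. Since $\bar\Phi(s)=O(1/N)$, we have $s\ge(1-o(1))\sqrt{2\log N}$. In the limit,
$$g(x)\le g(x')\,e^{-\kappa(x'^2-x^2)/2}.$$
Thus either $g\equiv0$ or $g(x)\to\infty$ as $|x|\to\infty$. If $\kappa\ge1$, the bound $Eg(\zeta)\le1$ forces $g\equiv0$.

*Step 2: conditioning on the factor.* Let $\Pi$ be the projection on the first coordinate of $\ell^2$. For the given law,
$$A_{ii'}=\rho\Pi+1\{i=i'\}\{\operatorname{diag}(\lambda_a)-\rho\Pi\},$$
and both terms are positive semidefinite. At a given lag we can therefore write
$$G_{ij}=\rho Ze_{11}+X_i+Y_j+W_{ij},$$
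where $e_{11}$ is the first basis vector, $Z$ is standard normal, and all the pieces are independent.

Given $Z$, the first coordinate $\zeta$ of $G_{ij}$ is $N(\rho Z,1-\rho^2)$, and the other coordinates are independent of it and keep their law. Hence
$$P(\|G_{ij}\|^2>z'\mid Z)=(\omega/N)\,\mu_n(Z),\qquad\mu_n(Z)=E\{g_n(\zeta)\mid Z\}.$$
For each $Z$, the ratio of the conditional density of $\zeta$ to its unconditional density is bounded and vanishes at infinity. Therefore $\mu_n(Z)\to\mu(Z)=E\{g(\zeta)\mid Z\}<\infty$.

We use the Lovász local lemma (Alon and Spencer, 2016, Lemma 5.1.1). If each of $q$ events has probability at most $x(1-x)^d$ and is independent of the family of all but $d$ of the others, then none occurs with probability at least $(1-x)^q$.

Given $Z$, apply it with $q=p^2$, $d=2p$ and $x=(\omega/N)\{\mu(Z)+\epsilon\}$, and then let $\epsilon\downarrow0$. Fatou's lemma and the independence of the lags give
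$$\liminf P(|G|^2\le z')\ge\big(Ee^{-\omega\mu(Z)/K}\big)^K .$$
If $g\equiv0$, the right side is 1. Otherwise $\mu$ is nonconstant and $E\mu(Z)\le1$, so by the strict Jensen inequality the right side exceeds $e^{-\omega}=1-\alpha$. ∎

#### 4.3.3 Proof of Theorem 3

*Sufficiency.* Choose a triple with $R_{ij}(k)\ge B\log N/n$. By (4.4) and $\lambda_a\ge a^{-2}$,
$$Q_{ij}(k)\ge\pi^4\|\hat{\mathbb B}\|_2^2 .$$
Let $C_n$ be the empirical distribution function of the pairs $(U_{ti},U_{t+k,j})$, and let $\varpi(l)$ be the mixing coefficients.

Two summands of $C_n(u,v)$ at distance $l$ have covariance $O\{\varpi(l)+\varpi(|l-k|)\}$. For $l\ge k$ this is immediate. For $l<k$, factor the expectations across the gaps between the four times $0\le l<k\le k+l$. Thus $\operatorname{var}C_n(u,v)\le C/n$, uniformly in $u,v,k$.

With $u',v'$ as in Lemma 3,
$$\nu^{-1/2}\hat{\mathbb B}(u,v)=C_n(u',v')-uv+O(1/n),$$
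$$|C_n(u',v')-C_n(u,v)|\le|C_n(u,1)-u|+|C_n(1,v)-v|+2/\nu .$$
It follows that $\sqrt{Q_{ij}(k)}\ge\pi^2\sqrt{\nu R_{ij}(k)/90}-O_P(1)$, uniformly over $H_a(A,B)$. By (4.3), $z=O(\log N)$, so the power tends to one when $B$ is large.

*Necessity.* Suppose $m^2/\log N\to\infty$ along a subsequence, and fix any $B$. Let the pairs $(U_{t1},U_{t+1,2})$ be i.i.d. with density $1+\vartheta\phi_1(u)\phi_1(v)$, and let all other entries be independent uniforms. Choose $\vartheta>0$ so that
$$R_{12}(1)=90\vartheta^2/\pi^4=B\log N/n .$$
This process is 1-dependent and belongs to $H_a(1,B)$. We split the triples into four groups.

1. The triples not involving series 2 have their joint null law. By Theorem 2(i), they cause rejection with probability at most $\alpha+o(1)$.

2. The $O(Kp)$ triples involving series 2 but not series 1 also have their joint null law. By Lemmas 3 and 4 and a union bound, they contribute $o(1)$.

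3. The triples $(1,2,k)$ with $k\ge2$, and the triples $(2,1,k)$, are statistics of the white noise $(U_{t1},U_{t+1,2})$ at lags $k-1$ and $k+1$. Each uses at least $n/2$ pairs, so the proof of Lemma 3 applies. There are $O(K)$ of them, and they contribute $o(1)$.

4. For $(1,2,1)$, the likelihood ratio with respect to independence has second moment $(1+\vartheta^2)^{n-1}\le N^C$. By Cauchy–Schwarz, (4.5) still holds with probability tending to one. Write $S_\gamma=\sqrt\nu\,\vartheta e_{11}+S^0$. Here $S^0$ is a normalized sum of centred i.i.d. terms of norm $O(m)$, with covariance at most $(1+2\vartheta)\Gamma_0$. Hence $E\|S^0\|^2\le\operatorname{tr}\Gamma_0+o(1)$ and $\operatorname{var}\|S^0\|^2\le C(m^2+m^4/n)$. This gives
$$\|S_\gamma\|^2\le\operatorname{tr}\Gamma_0+O_P(m+\log N).$$
By Lemma 4, $z-\operatorname{tr}\Gamma_0\asymp m\sqrt{\log N}$, which is of larger order than $m+\log N$. This triple also contributes $o(1)$.

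For every $B$, the power is therefore at most $\alpha+o(1)$ along the subsequence, and the test is not rate-optimal. ∎
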